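# Discontinuity in Minimax Risk and the Impossibility of Uniformly Efficient Estimation of Nonregular Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local asymptotic minimax risk for a nondifferentiable transform of a regular parameter can jump at a kink. Song (2014b) asked whether this makes the theory an unreliable guide to finite samples. This paper answers the question under squared error loss. The main result is that no efficient estimator can confine the jump to the kink. If the directional derivative is piecewise linear, every estimator that is locally asymptotically minimax at the kink incurs the full risk of the kink along a sequence of probabilities on which the parameter is asymptotically linear. As a consequence, the largest of $d$ tied means with exchangeable errors can be estimated efficiently along all drifting sequences if and only if $d\le 2$. The minimax value behaves better. For every Lipschitz transform, one estimator comes within $O(b^{-2})$ of the local Gaussian minimax risk of radius $b$, uniformly in the probability. For Song's transforms, the pointwise risks determine the limit of the finite sample minimax risk in the piecewise linear case and whenever $d\le3$, but can understate it when $d\ge4$.

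**Key words.** Nonregular Parameters; Local Asymptotic Minimax Estimation; Drifting Sequences; Impossibility Theorems; Intersection Bounds

## 1. Introduction

The efficiency bound of Hájek (1972) and Le Cam (1972) is stated at one probability at a time. For a smooth parameter, little is lost by this. The bound varies continuously, and standard estimators attain it even when the true probability changes with the sample size (Ibragimov and Has'minskii (1981)).

Many parameters in econometrics take the form
$$\theta=G(\beta),\tag{1.1}$$
where $\beta\in\mathbf R^d$ is regular and $G$ has kinks. Examples are the effect of the best of several treatments and the intersection bounds of Chernozhukov, Lee and Rosen (2013). At a kink there is no regular or locally asymptotically unbiased estimator (Hirano and Porter (2012)), which makes minimaxity a natural criterion. Blumenthal and Cohen (1968) studied it for the larger of two translation parameters. Song (2014a, 2014b) proposed bias adjusted plug-in estimators for composite maps $G=f\circ g$, and Fang (2014) developed optimality within a class of plug-in estimators. Takatsu and Kuchibhotla (2024) obtained van Trees type lower bounds for arbitrary estimators.

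Song (2014b) observed that the local asymptotic minimax risk can be discontinuous in the true probability. He left open whether the theory then approximates the finite sample problem. The question concerns both the minimax value and the estimators that attain it, and the two answers differ.

The main result, Theorem 3, concerns estimators. One would hope that an efficient estimator pays for a kink only within distance $O(n^{-1/2})$ of the set of kinks, since farther away the data identify the relevant smooth piece. This is false for every map with a piecewise linear directional derivative and every estimator that is minimax at the kink. Such an estimator must reach its maximal risk arbitrarily many standard errors from all kinks. For a maximum with exchangeable errors, this rules out uniform efficiency exactly when three or more coordinates are tied (Theorem 4). Confining the inefficiency to $b$ standard errors raises the maximal risk by an amount $e^{-\Theta(b)}$ (Theorem 5).

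For the value, Theorem 1 gives a benchmark that is continuous in the probability, together with a single estimator that nearly attains it everywhere. Theorem 2 identifies the limit of the finite sample minimax risk and compares it with the pointwise risks. Yang and Wu (2026) prove a local to global result of this kind for a different problem, in which a scalar nuisance parameter loses identification.

The benchmark throughout is the minimax risk over all estimators in the Gaussian limit experiment. Song's expression $\inf_cB(c)$ is an upper bound for it. His argument for the reverse inequality passes through a convolution representation that we have not verified for arbitrary estimators, and we do not use it.

Several techniques are borrowed. The proof of Theorem 1 imitates the IMS localization formula for Schrödinger operators (Cycon, Froese, Kirsch and Simon (1987)). The proof of Theorem 3 combines limits of Bayes rules (Sacks (1963), Brown (1971)) with repeated recentering, as in concentration compactness (Lions (1984)). Theorem 4 uses the differential inequality of Hodges and Lehmann (1951) and a bound of Barankin (1949) type. Theorem 5 is a constrained risk result in the spirit of Bickel (1983) and Brown and Low (1996).

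Section 2 describes the setting. Section 3 treats the minimax value, and Section 4 treats uniform efficiency. Section 5 concludes, and the Appendix contains the proofs.

We write $|x|$ for the Euclidean norm, $B(x,t)$ for a closed ball, $\mathbf 1$ for the vector of ones, and $\varphi$ for the $N(0,I)$ density. The *translates* of a map $\psi$ are $\psi_r(z)\equiv\psi(r+z)-\psi(r)$. Limits of maps are locally uniform. Constants $C$ and $c$ may change from line to line.

## 2. Nondifferentiable Transforms and Drifting Probabilities

### 2.1. Nondifferentiable Transforms

**Assumption 1:** The map $G:\mathbf R^d\to\mathbf R$ is $L$-Lipschitz and has one-sided directional derivatives everywhere.

A continuous map is *conical* if it is linear on each of finitely many polyhedral cones that cover $\mathbf R^d$. Its *kinks* are the points near which it is not affine. Any map formed from smooth maps by finitely many sums, maxima and minima has conical directional derivatives.

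We call $G$ *composite* if $G=f\circ g$, where:

- $g$ satisfies Assumption 1, $g(x+c\mathbf 1)=g(x)+c$ for $c\in\mathbf R$, and $g(ux)=ug(x)$ for $u\ge0$;
- $f$ is Lipschitz and continuously differentiable outside a finite set, and $f'$ has one-sided limits $f'_\pm$ everywhere.

This covers the class of Song (2014b), and $g$ is conical in all his examples. We put $\bar f'\equiv\max\{|f'_-|,|f'_+|\}$.

Let $\mathcal L$ be the compact space of $L$-Lipschitz maps that vanish at zero. The shape of $G$ around $\beta$ at the scale of sampling error is
$$G_{n,\beta}(z)\equiv\sqrt n\{G(\beta+z/\sqrt n)-G(\beta)\},\qquad G_{n,\beta}\in\mathcal L .$$

### 2.2. Local Asymptotic Normality along Drifting Sequences

We observe $n$ independent draws from $P\in\mathcal P$, where $\mathcal P$ is a metric space. The variance bound $\Sigma(P)$ for $\beta(P)$ lies in a compact set $\mathcal S$ of positive definite matrices. At a given $P_0$, we write $\beta_0$ and $\Sigma_0$ for their values, and $\tilde G$ and $\tilde g$ for the directional derivatives at $\beta_0$.

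**Assumption 2:** (i) The maps $\beta(\cdot)$ and $\Sigma(\cdot)$ are continuous, and $\beta(\cdot)$ is open.

(ii) Whenever $P_n\to P_0$, there are $P_{n,r}\to P_0$, $r\in\mathbf R^d$, such that $P_{n,0}=P_n$, $\sqrt n\{\beta(P_{n,r})-\beta(P_n)\}\to r$, and, under $P_n^n$,
$$\log\frac{dP_{n,r}^n}{dP_n^n}=r'\Sigma_0^{-1}\Delta_n-\frac12r'\Sigma_0^{-1}r+o_P(1),\qquad \Delta_n\overset d\to N(0,\Sigma_0).$$

**Assumption 3:** There are estimators $\tilde\beta$ and $\hat\Sigma\in\mathcal S$ with the following properties, uniformly in $P$. The 2-Wasserstein distance between the law of $\sqrt n\{\tilde\beta-\beta(P)\}$ and $N(0,\Sigma(P))$ tends to zero, and $\hat\Sigma-\Sigma(P)\to0$ in probability.

**Example 1:** Let $\mathcal P$ consist of the laws on a fixed bounded set whose covariance eigenvalues exceed a positive constant, with the total variation metric. Let $\beta(P)$ be the mean. Assumption 2 holds with
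$$dP_{n,r}/dP_n=1+r'\Sigma(P_n)^{-1}\{y-\beta(P_n)\}/\sqrt n .$$
Assumption 3 holds for the sample mean and the sample covariance projected onto $\mathcal S$.

### 2.3. The Local Asymptotic Minimax Risk

The normalized risk of an estimator is $\mathcal R_n(\hat\theta,P)\equiv n\mathbf E_P\{\hat\theta-G(\beta(P))\}^2$. In the limit experiment one observes $X=r+Z$, with $Z\sim N(0,\Sigma)$, and estimates $\psi(r)$. Define
$$\rho(\delta,r)\equiv\mathbf E_r\{\delta(X)-\psi(r)\}^2,\qquad V_b(\psi,\Sigma)\equiv\inf_\delta\sup_{|r|\le b}\rho(\delta,r),\qquad V\equiv V_\infty .$$

A *drifting sequence at $P_0$* is a sequence or subsequence $P_n\to P_0$ along which $G_{n,\beta(P_n)}$ converges. The limit $\psi$ is its *tangent map*, and $\mathcal T(P_0)$ is the set of all tangent maps. By Lemma A2, every estimator satisfies
$$\sup_r\limsup_n\mathcal R_n(\hat\theta,P_{n,r})\ge V(\psi,\Sigma_0).\tag{2.1}$$
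If $\psi(z)=a'z$, the bound is the classical $a'\Sigma_0a$, and we call the sequence *regular*. The largest classical bound near $P_0$ is
$$\bar\sigma^2(P_0)\equiv\limsup_{\beta\to\beta_0}\nabla G(\beta)'\Sigma_0\nabla G(\beta),$$
where $\beta$ ranges over the points of differentiability.

The constant sequence $P_n=P_0$ gives the *local asymptotic minimax risk*
$$R(P_0)\equiv V(\tilde G,\Sigma_0).$$
An estimator is *locally asymptotically minimax (LAM) at $P_0$* if it attains (2.1) for the constant sequence. This is the usual attainment criterion; see Li (2026).

## 3. Uniform Approximation of the Minimax Risk

### 3.1. A Continuous Benchmark

The quantity $V_b(G_{n,\beta(P)},\Sigma(P))$ is the normalized minimax risk of the Gaussian problem on a ball of radius $b/\sqrt n$ around $\beta(P)$. It is continuous in $P$. It can nearly be attained without knowing the center of the ball.

**Theorem 1:** *Suppose that Assumptions 1 and 3 hold. For each $b\ge2$ there is a continuous map $c_b:\mathcal L\times\mathcal S\to\mathbf R$ such that*
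$$\hat\theta_b\equiv G(\tilde\beta)+\frac{c_b(G_{n,\tilde\beta},\hat\Sigma)}{\sqrt n}$$
*satisfies*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P}\Big\{\mathcal R_n(\hat\theta_b,P)-V_b(G_{n,\beta(P)},\Sigma(P))\Big\}\le\frac C{b^2},$$
*where $C$ depends only on $d$, $L$ and $\mathcal S$.*

The order $b^{-2}$ cannot be improved. Already for a scalar mean with unit variance, $V_b=1-(\pi^2+o(1))/b^2$ (Bickel (1981)).

### 3.2. Local Robustification

Let $U_\varepsilon$ be the open ball of radius $\varepsilon$ around $P_0$. Define
$$R^*(P_0)\equiv\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\inf_{\hat\theta}\sup_{P\in U_\varepsilon}\mathcal R_n(\hat\theta,P),\qquad \bar R(P_0)\equiv\lim_{\varepsilon\downarrow0}\sup_{P\in U_\varepsilon}R(P).$$
The first quantity describes the finite sample minimax risk on small fixed neighborhoods. The second is what the pointwise theory predicts for it.

**Theorem 2:** *Suppose that Assumptions 1–3 hold.*

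*(i) $R^*(P_0)=\sup_{\psi\in\mathcal T(P_0)}V(\psi,\Sigma_0)$.*

*(ii) If $G$ is composite and $g$ is conical, then*
$$R^*(P_0)=R(P_0)=\bar f'(g(\beta_0))^2\,V(\tilde g,\Sigma_0).$$
*Moreover, for some $b_n\to\infty$, we have $\limsup_n\mathcal R_n(\hat\theta_{b_n},P_n)\le R(P_0)$ for all $P_0$ and all $P_n\to P_0$.*

*(iii) If $G$ is composite and $d\le3$, then $R^*=\bar R$.*

*(iv) If $d\ge4$, $\Sigma_0=I$ and $\beta_0\notin\mathbf R\mathbf 1$, there is a composite $G$ with $R^*(P_0)>\bar R(P_0)$.*

Part (ii) confirms Song's conclusion that local robustification leaves the risk unchanged, for conical $g$ and over all estimators. Part (iv) shows that his assumptions on $f$ and $g$ do not suffice for it.

## 4. Discontinuity and Uniform Efficiency

### 4.1. Persistence of the Risk at a Kink

An estimator is *uniformly efficient at $P_0$* if
$$\limsup_n\mathcal R_n(\hat\theta,P_n)\le V(\psi,\Sigma_0)$$
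for every drifting sequence at $P_0$, where $\psi$ is the tangent map of that sequence. Each $\{P_{n,r}\}$ is itself a drifting sequence, so such an estimator attains every bound (2.1). When $G$ is continuously differentiable, $G(\tilde\beta)$ has this property.

**Theorem 3:** *Suppose that Assumptions 1–2 hold and that $\tilde G$ is conical. If $\hat\theta$ is LAM at $P_0$, there is a regular drifting sequence at $P_0$ along which*
$$\mathcal R_n(\hat\theta,P_n)\to R(P_0).$$
*In particular, if $R(P_0)>\bar\sigma^2(P_0)$, no estimator is uniformly efficient at $P_0$.*

The theorem does not restrict the form of $\hat\theta$. It covers pretests, tuning sequences, and estimators designed with knowledge of $P_0$. It follows from an exact statement about the Gaussian experiment.

**Proposition 1:** *Let $\psi$ be conical and let $\delta$ be any minimax estimator of $\psi(r)$. For every $b<\infty$, the supremum of $\rho(\delta,r)$ over the points $r$ at distance greater than $b$ from all kinks equals $V(\psi,\Sigma)$.*

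The risk $R$ may jump simply because adjacent smooth pieces have different classical bounds, as with $\max\{\beta,0\}$. When this source of discontinuity is absent, we obtain an equivalence.

**Corollary 1:** *Suppose that Assumptions 1–3 hold, that $G$ is composite with $g$ conical, and that the limit superior defining $\bar\sigma^2(P_0)$ is a limit. The following are equivalent.*

*(a) $R$ is continuous at $P_0$.*

*(b) $R(P_0)=\bar\sigma^2(P_0)$.*

*(c) Some estimator is uniformly efficient at $P_0$.*

### 4.2. The Largest of Several Parameters

**Theorem 4:** *Suppose that Assumptions 1–3 hold.*

*(i) If $G$ is composite and $d\le2$, then $G(\tilde\beta)$ is uniformly efficient at every $P_0$.*

*(ii) Let $G=\max$, and let $\Sigma_0$ have equal diagonal entries $\sigma^2$ and equal off-diagonal entries. Suppose that exactly $k$ coordinates of $\beta_0$ attain the maximum. If $k\le2$, then $R(P_0)=\sigma^2$ and $G(\tilde\beta)$ is uniformly efficient at $P_0$. If $k\ge3$, then $R(P_0)>\sigma^2$ and no estimator is uniformly efficient at $P_0$.*

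Part (ii) covers equally precise treatment arms, with or without a common control group.

We next measure the cost of confining the inefficiency. In the Gaussian experiment with $\psi=\max$, let $\operatorname{gap}(r)$ be the difference between the two largest coordinates of $r$. For a number $v$, put
$$\Pi(b)\equiv\inf\Big\{\sup_r\rho(\delta,r)-V(\max,\Sigma):\ \rho(\delta,r)\le v\text{ whenever }\operatorname{gap}(r)\ge b\Big\}.$$

**Theorem 5:** *Suppose that $\Sigma_{ii}>\Sigma_{ij}$ for all $i\ne j$, and that $\max_i\Sigma_{ii}<v<V(\max,\Sigma)$. There are constants $0<c<C$ such that, for all large $b$,*
$$e^{-Cb}\le\Pi(b)\le e^{-cb}.$$

### 4.3. Discussion

For three or more independent normal means with a common known variance, Proposition 1 and Theorem 4 give a statement that holds at every sample size. No minimax estimator of the largest mean becomes uniformly as accurate as the leading sample mean when the lead tends to infinity. For two means, the larger sample mean is minimax and has this property.

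Theorems 1 and 3 are compatible. The estimator $\hat\theta_b$ exceeds the bound by at most $C/b^2$ along every drifting sequence. Under the conditions of Theorem 3, with $R(P_0)>\bar\sigma^2(P_0)$, uniform efficiency can therefore be approached but not attained. For maxima, Theorem 5 gives the order of the compromise. An excess risk of $\varepsilon$ allows the zone of inefficiency to be reduced to a width of order $\log(1/\varepsilon)$ standard errors, and no further.

## 5. Conclusion

For the piecewise linear transforms that motivate the theory, the local asymptotic minimax risk correctly describes the finite sample minimax risk on small neighborhoods, despite its discontinuity. The discontinuity matters for estimators: minimaxity at a kink forces the same risk at regular points arbitrarily many standard errors away.

The results are confined to squared error loss. It remains open whether Theorem 3 extends to curved directional derivatives such as the Euclidean norm, and what the exact exponent in Theorem 5 is.

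## 6. Appendix: Mathematical Proofs

We omit $\Sigma$ from $V$ when it is fixed. Let $W(\psi)$ be the largest linear subspace of vectors $w$ with $\psi_w=\psi$. After a linear change of variables that makes $\Sigma=I$, we can write
$$r=(w,y)\in W\times W^\perp,\qquad X=(X_w,X_y),\qquad\psi(r)=a'w+h(y).\tag{6.1}$$

**Lemma A1:** *(i) For finite $b$, $V_b$ is continuous on $\mathcal L\times\mathcal S$. The value $V$ is attained by an estimator. It equals $\sup_{b<\infty}V_b$, and also the supremum of the Bayes risks of finitely supported priors.*

*(ii) If $\chi$ is a limit of translates of $\psi$, then $V(\chi)\le V(\psi)$.*

*(iii) In (6.1), $V(\psi)=|a|^2+V(h)$. If $\dim W(\psi)\ge d-1$, the risk of $\psi(X)$ is at most $\operatorname{ess\,sup}\nabla\psi'\Sigma\nabla\psi$.*

**Proof:** (i) For $V_b$ it suffices to consider $|\delta|\le Lb$. The risks of these estimators on $B(0,b)$ are equicontinuous in $(\psi,\Sigma)$.

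Let $v\le L^2\operatorname{tr}\Sigma$ be the supremum of the Bayes risks. Take a finite set $F\ni0$ and $\varepsilon>0$. By the minimax theorem, the set of estimators with risk at most $v+\varepsilon$ on $F$ is nonempty. It is bounded, closed and convex in $L_2(N(0,\Sigma))$. By weak compactness these sets have a common element. Hence $V\le v\le\sup_bV_b\le V$, and $V$ is attained.

(ii) By (i), $V$ is lower semicontinuous. It is also invariant under translation.

(iii) For the upper bound, add $a'X_w$ to a minimax estimator of $h(y)$. For the lower bound, use product priors, under which the two Bayes risks add. If $y$ is scalar, the risk of $\psi(X)$ is at most $|a|^2+\operatorname{ess\,sup}(h')^2$. ∎

**Lemma A2:** *Let $P_n$ be a drifting sequence with tangent map $\psi$ and $\limsup_n\mathcal R_n(\hat\theta,P_n)<\infty$. There are an estimator $\delta$ and a subsequence along which $\rho(\delta,r)\le\liminf_n\mathcal R_n(\hat\theta,P_{n,r})$ for every $r$.*

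**Proof:** Put $T_n=\sqrt n\{\hat\theta-G(\beta(P_n))\}$. Along a subsequence, $(T_n,\Delta_n)\overset d\to(T,X)$ under $P_n^n$. By Le Cam's third lemma, the limit under $P^n_{n,r}$ has $X\sim N(r,\Sigma_0)$ and the same conditional law of $T$ given $X$. The normalized target converges to $\psi(r)$. Take $\delta(X)=\mathbf E[T|X]$, and apply Fatou's lemma and Jensen's inequality. ∎

**Lemma A3:** *Let $\psi$ be $L$-Lipschitz and $\Sigma\in\mathcal S$.*

*(i) If $\rho(\delta,r)\le K$, then $\int_{B(r,t)}(\delta-\psi)^2\le C_{K,t}$.*

*(ii) If $\sup_r\rho(\delta,r)\le K$, and $p$ is a smooth positive probability density with $\nabla^2\log p\succeq-AI$, then $\int|\delta-\psi|\,p\le C_{K,A}$.*

**Proof:** Part (i) holds because the $N(r,\Sigma)$ density is bounded below on $B(r,t)$. For (ii), we have $p(x+z)p(x-z)\ge p(x)^2e^{-A|z|^2}$. So $p(x)$ is at most $e^{A/2}$ times the average of $p$ over $B(x,1)$. Now use Fubini's theorem and (i). ∎

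**Proof of Theorem 1:** We work with local problems of radius $b\ge1$ and obtain the theorem with $2b$ in place of $b$.

For each $(\psi,\Sigma)$, choose a continuous estimator, bounded by $Lb$, whose maximal risk on $B(0,b)$ is less than $V_b(\psi,\Sigma)+b^{-2}$. This inequality persists on a neighborhood of $(\psi,\Sigma)$. Since the risk is convex, a finite partition of unity on $\mathcal L\times\mathcal S$ gives a jointly continuous estimator $D(\psi,\Sigma,x)$ with both bounds at every $(\psi,\Sigma)$.

Take a smooth $\zeta$ supported in $B(0,b/2)$, with $\int\zeta^2=1$, $|\zeta|\le Cb^{-d/2}$ and $|\nabla\zeta|\le Cb^{-d/2-1}$. Set
$$\delta_y(x)=\psi(y)+D(\psi_y,\Sigma,x-y),\qquad\delta(x)=\int\zeta(x-y)^2\delta_y(x)\,dy .$$
Then $\delta(x)=\psi(x)+c_{2b}(\psi_x,\Sigma)$, where
$$c_{2b}(\psi,\Sigma)\equiv\int\zeta(-y)^2\{\psi(y)+D(\psi_y,\Sigma,-y)\}\,dy$$
is continuous.

We bound the risk at $r=0$, where the target is zero. Write $e_y=\delta_y(Z)$, $\bar e=\delta(Z)$, $\xi_y=\zeta(-y)$ and $\eta_y=\xi_y-\zeta(Z-y)$. With all integrals taken over $y$, we have $\int(\xi-\eta)^2(e-\bar e)=0$. This gives the identity
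$$\int\xi^2e^2=\bar e^2+\int\{\xi(e-\bar e)+2\bar e\eta\}^2-\int\eta^2(2\bar e^2+2\bar ee).$$
Therefore
$$\bar e^2\le\int\xi^2e^2+\int\eta^2(3\bar e^2+e^2).\tag{6.2}$$
The first term on the right has expectation at most $V_{2b}(\psi,\Sigma)+b^{-2}$. By Jensen's inequality and the bounds on $\zeta$, the second is at most
$$Cb^{-d-2}|Z|^2\int_Ae_y^2\,dy,\qquad A=B(0,b/2)\cup B(Z,b/2).$$

If $y\in A$ and $|Z-y|>b$, then $|y|\le b/2<|Z|$, so $|e_y|\le3L|Z|$. If $|Z-y|\le b$, we use $|e_y|\le|(\delta_y-\psi)(Z)|+L|Z|$. Partition $\mathbf R^d$ into unit cubes $Q$. Lemma A3(i) gives $\int_Q(\delta_y-\psi)^2\le C$ whenever $Q$ meets $B(y,b)$, and for each $Q$ these $y$ have volume at most $Cb^d$. Summing over cubes with Gaussian weights gives
$$\mathbf E\Big[|Z|^2\int_Ae_y^2\,dy\Big]\le Cb^d .$$
Thus (6.2) yields
$$\mathbf E\{\psi(Z)+c_{2b}(\psi_Z,\Sigma)\}^2\le V_{2b}(\psi,\Sigma)+C/b^2.\tag{6.3}$$

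The normalized error of $\hat\theta_{2b}$ is exactly $\psi(Z_n)+c_{2b}(\psi_{Z_n},\hat\Sigma)$, with $\psi=G_{n,\beta(P)}$ and $Z_n=\sqrt n\{\tilde\beta-\beta(P)\}$. Every sequence in $\mathcal P$ has a subsequence along which $(G_{n,\beta(P_n)},\Sigma(P_n))$ converges. Along it, Assumption 3 shows that the risk converges to the left side of (6.3). Continuity of $V_{2b}$ completes the proof. ∎

The next lemma shows that a triple tie has a cost. It is used for Theorems 2(iv) and 4.

**Lemma A4:** *Let $v_1,v_2,v_3\in\mathbf R^2$ be unit vectors that sum to zero, and let $\psi^\triangle(y)=\max_iv_i'y$. Then $V(\psi^\triangle,I)>1$.*

**Proof:** Otherwise some $\delta$ has risk at most one everywhere. For $t\ge0$, put $m_i(t)=\mathbf E_{tv_i}\delta$. The Cramér–Rao inequality gives
$$\{m_i(t)-t\}^2+m_i'(t)^2\le1 .$$
Hence $m_i'\le1$, and the bias $m_i(t)-t$ is bounded and nonincreasing. If it were ever negative, its derivative would thereafter stay below a negative constant, which is impossible. So $m_i(t)\ge t$.

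Let $\ell_t(x)=\frac13\sum_i\exp(tv_i'x-t^2/2)$, and let a dot denote differentiation in $t$. We have shown that
$$\mathbf E_0[\delta\ell_t]\ge t,\qquad\mathbf E_0[\delta\dot\ell_t]\le1 .$$
Take $s=3\sqrt{2/5}$, $t=4\sqrt{2/5}$ and
$$H=2\ell_s-10s\dot\ell_s+16\ell_t-t\dot\ell_t .$$
Then $\mathbf E_0[\delta H]\ge15t-8s=36\sqrt{2/5}$. Since $\mathbf E_0\delta^2\le1$, it follows that $\mathbf E_0H^2\ge518.4$.

On the other hand, $\mathbf E_0[\ell_s\ell_t]=k(st)$ for all $s,t$, where $k(u)=(e^u+2e^{-u/2})/3$. Differentiating, with $u=st$,
$$\mathbf E_0[(a_1\ell_s-b_1s\dot\ell_s)(a_2\ell_t-b_2t\dot\ell_t)]=a_1a_2k-(a_1b_2+a_2b_1)uk'+b_1b_2(uk'+u^2k'').$$
Applying this at $u=3.6$, $4.8$ and $6.4$ gives
$$3\mathbf E_0H^2=1516e^{3.6}-934.4e^{4.8}+98.56e^{6.4}+440e^{-1.8}+1817.6e^{-2.4}+730.88e^{-3.2}.$$
We have $e^{3.6}<36.599$, $e^{4.8}>121.51$, $e^{6.4}<601.85$, $e^{-1.8}<0.166$, $e^{-2.4}<0.091$ and $e^{-3.2}<0.041$. So the right side is less than $1533$, and $\mathbf E_0H^2<511$, a contradiction. ∎

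**Proof of Theorem 2:** (i) For the lower bound, apply Lemma A2 to nearly minimax estimators on $U_\varepsilon$, noting that each $P_{n,r}$ eventually lies in $U_\varepsilon$. For the upper bound, compactness of $\mathcal L$ and a diagonal argument show that
$$\lim_{\varepsilon\downarrow0}\limsup_n\sup_{P\in U_\varepsilon}V_b(G_{n,\beta(P)},\Sigma(P))=V_b(\psi,\Sigma_0)$$
for some $\psi\in\mathcal T(P_0)$. Apply Theorem 1 and let $b\to\infty$.

In particular $R^*\ge R$. The function $R^*$ is upper semicontinuous by its definition, and $\beta(\cdot)$ is open. Hence
$$R^*\ge\bar R\ge\max\{R,\bar\sigma^2\}.\tag{6.4}$$

(ii) Evaluate $f'_\pm$ and $\bar f'$ at $g(\beta_0)$. Since $G_{n,\beta}=f_{n,g(\beta)}\circ g_{n,\beta}$, every tangent map has the form $f^*\circ g^*$. Here $g^*$ is a tangent map of $g$, and $f^*$ has at most two affine pieces, with slopes among $f'_\pm$. Applying $f^*$ to an estimator of $g^*$ gives
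$$V(f^*\circ g^*)\le(\bar f')^2V(g^*).\tag{6.5}$$

For conical $g$,
$$g(\beta_0+z)=g(\beta_0)+\tilde g(z)\quad\text{for small }z.\tag{6.6}$$
So $g^*$ is a limit of translates of $\tilde g$, and $R^*(P_0)\le(\bar f')^2V(\tilde g)$. Conversely, the translates of $\tilde G$ by $t\mathbf 1$ converge to $f'_\pm\tilde g$ as $t\to\pm\infty$. Thus $R(P_0)\ge(\bar f')^2V(\tilde g)$.

Now let $b_n\to\infty$ with $b_n=o(\sqrt n)$, slowly enough that the supremum in Theorem 1 is at most $o(1)$. Let $P_n\to P_0$. Truncate an estimator of $g$ to the range of $g$ on $B(\beta(P_n),b_n/\sqrt n)$, and then apply $f$. By (6.6), this shows that
$$V_{b_n}(G_{n,\beta(P_n)},\Sigma(P_n))\le\{(\bar f')^2+o(1)\}V(\tilde g,\Sigma(P_n)).$$
If $\Sigma\preceq(1+\varepsilon)\Sigma_0$, adding noise and using homogeneity gives $V(\tilde g,\Sigma)\le(1+\varepsilon)V(\tilde g,\Sigma_0)$. The last assertion follows.

(iii) If $\beta_0\in\mathbf R\mathbf 1$, then (6.6) holds, and $R^*(P_0)=R(P_0)$ as above. Otherwise, homogeneity gives
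$$g_{n,\beta}(z+t\beta)=(1+t/\sqrt n)\,g_{n,\beta}\big(z/(1+t/\sqrt n)\big)+tg(\beta).$$
So $W(g^*)$ contains both $\mathbf 1$ and $\beta_0$, and has dimension at least $d-1$. By Lemma A1(iii), $V(g^*)\le\limsup_{\beta\to\beta_0}\nabla g'\Sigma_0\nabla g$.

Small shifts along $\mathbf 1$ preserve $\nabla g$ and move $g$ to either side of $g(\beta_0)$. Hence the right side of (6.5) is at most $\bar\sigma^2(P_0)$. Now use (i) and (6.4).

(iv) The map $\max\{0,\min\{\psi^\triangle(y),2b-|y|\}\}$ agrees with $\psi^\triangle$ on $B(0,b)$. Take $b$ large and mollify slightly. By Lemmas A1 and A4, this gives a smooth, compactly supported, 1-Lipschitz map $k$ on $\mathbf R^2$ with $V(k,I)>1$. Put
$$K(y)=\sum_{j\ge j_0}4^{-j}k\big(4^j(y-2^{-j}e_1)\big),\qquad e_1=(1,0),$$
with $j_0$ large enough that the summands have disjoint supports. Then $K$ is 1-Lipschitz and $|K(y)|\le C|y|^2$, so $K$ is differentiable everywhere.

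Choose three orthonormal coordinates $(t,y)\in\mathbf R\times\mathbf R^2$ on $\mathbf 1^\perp$, with $t(\beta_0)>0$ and $y(\beta_0)=0$. Write $\bar x$ for the average of the entries of $x$. Define $G(x)=\bar x+tK(y/t)$ for $t>0$, and $G(x)=\bar x$ otherwise. This map is composite, with $f$ the identity, and is differentiable near $\beta_0$. Its derivative in $t$ tends to zero at $\beta_0$, so $\bar R(P_0)\le1/d+1$.

Choose $t_j\to t(\beta_0)$ so that $n_j=(4^j/t_j)^2$ is an integer. Choose $\beta_j\to\beta_0$ with coordinates $t=t_j$ and $y=t_j2^{-j}e_1$. Then $G_{n_j,\beta_j}(z)\to\bar z+k(y(z))-k(0)$. By (i) and Lemma A1(iii),
$$R^*(P_0)\ge1/d+V(k,I)>1/d+1 .\qquad∎$$

The proof of Proposition 1 uses two geometric facts.

**Lemma A5:** *(i) Let $\psi$ be conical and $r_k\in\mathbf R^d$. Along a subsequence, there are a conical $\chi$ and $s_k\to s$ such that, on every ball, $\psi_{r_k}=\chi_{s_k}$ for large $k$. If $\operatorname{dist}(r_k,W(\psi))\to\infty$, then $\dim W(\chi)>\dim W(\psi)$.*

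*(ii) Let $h$ be conical. There is $\gamma>0$ such that, for every kink $y$ and every $t>0$,*
$$\max_{|s|\le t}|h(y+s)|\ge|h(y)|+\gamma t .$$

**Proof:** (i) We may take $r_k\perp W(\psi)$. If a subsequence is bounded, take $\chi=\psi$. Otherwise assume that $|r_k|\to\infty$ and $r_k/|r_k|\to e$. On an open cone around $e$, the map $\psi$ equals its directional derivative at $e$. That derivative is conical, and its subspace $W$ contains $W(\psi)+\mathbf Re$. Replace $\psi$ by it and repeat. The process stops after at most $d$ steps.

(ii) The map $|h|$ has finitely many distinct directional derivative maps. Where $h\ne0$, its radial derivative is positive. So there is $\gamma>0$ such that, at every such point, its derivative in some unit direction exceeds $\gamma$.

If $h(y)\ne0$, a maximizer of $|h(y+s)|-\gamma|s|$ over $|s|\le t$ has $h(y+s)\neq0$, and so must have $|s|=t$. This proves the inequality at such $y$. Every kink is a limit of such points. ∎

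**Proof of Proposition 1:** We may take $\Sigma=I$. Write $v=V(\psi)$. For any map $\chi$, let $N(\chi)$ be the set of points at distance at most $b$ from its kinks. Suppose, for a contradiction, that for some $\eta>0$,
$$\rho(\delta,r)\le v-\eta\quad\text{for all }r\notin N(\psi).\tag{6.7}$$

Consider triples $(\chi,\delta^*,\pi)$ in which:

- $\chi$ is a translate of a conical map;
- $\delta^*$ estimates $\chi$ with risk at most $v$ everywhere;
- $\pi$ is a nonzero measure on $N(\chi)$, and $\int e^{-\lambda|r|}\pi(dr)<\infty$ for some $\lambda>0$.

Call the triple *balanced* if
$$D(x)\equiv\int\{\delta^*(x)-\chi(r)\}\varphi(x-r)\,\pi(dr)=0\quad\text{for almost every }x.\tag{6.8}$$
Thus $\delta^*$ is generalized Bayes for a prior carried by a neighborhood of the kinks. We show that (6.7) produces a balanced triple, and then that none exists.

*Step 1: Recentering.* Fix a conical $\chi$ and an estimator $\delta^*$ of it with risk at most $v$. Let $\pi_k$ be measures on $N(\chi)$. Define $D_k$ by the integral in (6.8), and put
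$$m_k=\varphi*\pi_k,\qquad M_k=e^{-\lambda|\cdot|}*\pi_k .$$
Suppose that there are points $r_k$ with $0<m_k(r_k)<\infty$ and
$$M_k(r_k)\le Cm_k(r_k),\qquad\int_{B(r_k,t)}|D_k|=o(m_k(r_k))\quad\text{for every }t.\tag{6.9}$$
We claim that a subsequence of
$$\Big(\chi_{r_k},\ \ \delta^*(r_k+\cdot)-\chi(r_k),\ \ \pi_k(r_k+\cdot)/m_k(r_k)\Big)$$
has a balanced limit.

The maps converge as in Lemma A5(i). By Lemma A3(i), the estimators converge weakly in $L_2$ on every ball along a subsequence. The risk bound is preserved by weak lower semicontinuity.

The recentered measures integrate $e^{-\lambda|r|}$ to at most $C$ and integrate $\varphi$ to one. They therefore have a vague subsequential limit with the same two properties. By Lemma A5(i), it is carried by the set $N$ of the limiting map.

The exponential bound also shows that the Gaussian convolutions of these measures, with or without the factor $\chi_{r_k}$, converge locally uniformly. So the second condition in (6.9) gives (6.8) in the limit.

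*Step 2: A balanced triple exists.* Take finitely supported priors $\pi_k$ for $\psi$ with Bayes risks $v_k\to v$ and Bayes rules $\delta_k$. By (6.7),
$$v_k+\int(\delta-\delta_k)^2m_k=\int\rho(\delta,r)\,\pi_k(dr)\le v-\eta\,\pi_k(N(\psi)^c).$$
Hence $\pi_k(N(\psi)^c)\to0$, and $D_k=(\delta-\delta_k)m_k$ tends to zero in $L_1$.

Restrict $\pi_k$ to $N(\psi)$. This changes $D_k$ by at most $\sqrt v\,\pi_k(N(\psi)^c)$ in $L_1$. For the restricted measures we thus have $\int m_k\to1$ and $\|D_k\|_1<\varepsilon_k$ for some $\varepsilon_k\to0$.

Take $\lambda=1$ and $C_0=\int e^{-|x|}dx$. The function $M_k+\varepsilon_k^{-1}e^{-|\cdot|}*|D_k|$ has integral at most $2C_0$. So, for large $k$, it is at most $3C_0m_k$ at some point $r_k$. These points satisfy (6.9), and Step 1 applies.

*Step 3: A maximal triple has thin tails.* Choose a balanced triple with $\dim W(\chi)$ as large as possible. Translate it so that $\chi$ is conical, and write $\chi(r)=a'w+h(y)$ as in (6.1). We claim that
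$$\int e^{s|y|-\lambda|w|}\,\pi(dr)<\infty\quad\text{for every }s>0.\tag{6.10}$$

Suppose that this fails for some $s$. Put
$$q_j(r)=\exp\big\{\min(s|y|,\ j-\lambda|y|)-\lambda|w|\big\}.$$
The integrals $I_j=\int q_j\,d\pi$ are finite and tend to infinity. Each $\log q_j$ is Lipschitz with constant $s+2\lambda$. Let $m=\varphi*\pi$ and $M=e^{-(s+2\lambda+1)|\cdot|}*\pi$. Then, for some $c_0>0$ and all $j$,
$$\int q_jM\le C_0I_j,\qquad\int q_jm\ge c_0I_j .$$

For each fixed $t$, the integral of $q_jm$ over $\{|y|\le t\}$ is bounded in $j$, because $q_j(r)\le C_te^{-\lambda|r|}$ there. Consequently there are points with arbitrarily large $|y|$ at which $M\le(2C_0/c_0)m$.

Apply Step 1 at these points, with $\pi_k=\pi$, $D_k=0$ and exponent $s+2\lambda+1$. By Lemma A5(i), the resulting balanced triple has a larger subspace $W$. This contradicts maximality and proves (6.10).

*Step 4: Thin tails are impossible.* Fix a small $\varepsilon>0$ and a large $\Lambda\ge1$. Let $\tilde h$ be the convolution of $h$ with a smooth probability kernel rescaled to have support in $B(0,\varepsilon\Lambda)$. Then
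$$|\tilde h-h|\le L\varepsilon\Lambda,\qquad\|\nabla^2\tilde h\|\le C/(\varepsilon\Lambda).$$
Define
$$\omega(w)=\exp\{-\lambda(1+|w|^2)^{1/2}\},\qquad u(w,y)=\omega(w)\sinh\{\Lambda\tilde h(y)\},$$
$$J(r)=\mathbf E_r\big[\{\delta^*(X)-\chi(r)\}u(X)\big].$$
The risk bound and the Cauchy–Schwarz inequality give
$$\mathbf E_r\big|\{\delta^*(X)-\chi(r)\}u(X)\big|\le C_\Lambda e^{\Lambda L|y|-\lambda|w|}.$$
By (6.10) we may apply Fubini's theorem, and (6.8) gives $\int J\,d\pi=0$. We obtain a contradiction by showing that $J>0$ on $N(\chi)$.

Fix $r=(w,y)\in N(\chi)$. Let
$$z_\pm=\Lambda^{-1}\log\mathbf E_re^{\pm\Lambda\tilde h(X_y)},$$
and let $p_\pm$ be the probability densities proportional to $\omega(x_w)e^{\pm\Lambda\tilde h(x_y)}\varphi(x-r)$. Under $p_\pm$ we have three bounds.

- Since $\nabla^2\log p_\pm\succeq-(1+\lambda+C/\varepsilon)I$, Lemma A3(ii) bounds the mean of $|\delta^*-\chi|(X)$ by a constant $C_\varepsilon$.
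- By Gaussian integration by parts, the mean of $a'(X_w-w)$ is at most $\lambda|a|$ in absolute value.
- By convexity of the cumulant generating function, the mean of $\pm\tilde h(X_y)$ is at least $z_\pm$.

Write $E=C_\varepsilon+L\varepsilon\Lambda$, where $C_\varepsilon$ may be enlarged but never depends on $r$ or $\Lambda$. The three bounds give
$$\frac{2J(r)}{\mathbf E_r\omega(X_w)}\ge e^{\Lambda z_+}\{z_+-h(y)-E\}+e^{\Lambda z_-}\{z_-+h(y)-E\}.\tag{6.11}$$

Jensen's inequality under $N(y+s,I)$ shows that, for every $s$,
$$z_\pm\ge\pm h(y+s)-\frac{|s|^2}{2\Lambda}-L\sqrt d-L\varepsilon\Lambda.\tag{6.12}$$
Taking $s=0$, both braces in (6.11) are at least $-2E$.

The point $y$ is within distance $b$ of a kink of $h$. Lemma A5(ii), with $t=\gamma\Lambda$, gives $s$ with
$$|s|\le\gamma\Lambda+b,\qquad|h(y+s)|\ge|h(y)|-Lb+\gamma^2\Lambda .$$
By (6.12), $\max\{z_+,z_-\}\ge|h(y)|+\gamma^2\Lambda/2-E$. So the brace with the larger weight is at least $\gamma^2\Lambda/2-2E$. The right side of (6.11) is therefore at least
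$$e^{\Lambda\max\{z_+,z_-\}}\,(\gamma^2\Lambda/2-4E).$$
Choose $\varepsilon<\gamma^2/(8L)$ and then $\Lambda$ large. Then $J>0$ throughout $N(\chi)$, which contradicts $\int J\,d\pi=0$. ∎

**Proof of Theorem 3:** Apply Lemma A2 to the constant sequence $P_0$. Since $\hat\theta$ is LAM, the resulting $\delta$ is minimax for $\tilde G$. Proposition 1 gives points $r_k$, at distance greater than $k$ from all kinks, with $\rho(\delta,r_k)\to R(P_0)$. There are finitely many linear pieces, so we may assume that $\tilde G_{r_k}(z)=a'z$ on $B(0,k)$ for a fixed $a$.

For fixed $k$, we have $P_{n,r_k}\to P_0$ and $G_{n,\beta(P_{n,r_k})}\to\tilde G_{r_k}$. Along the subsequence of Lemma A2, every limit point of $\mathcal R_n(\hat\theta,P_{n,r_k})$ lies between $\rho(\delta,r_k)$ and $R(P_0)$. Choose $n_k$ from that subsequence, increasing fast enough. Then $P_{n_k,r_k}$ is a drifting sequence with tangent map $a'z$, and its risk tends to $R(P_0)$.

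For the last assertion, note that a uniformly efficient estimator is LAM and that $a'\Sigma_0a\le\bar\sigma^2(P_0)$. ∎

**Proof of Corollary 1:** By Theorem 2(ii) and (6.4), $R$ is upper semicontinuous and $R\ge\bar\sigma^2$ on $\mathcal P$. By hypothesis, $\bar\sigma^2(\cdot)$ is continuous at $P_0$. So (b) implies (a). Approaching $P_0$ through points of differentiability shows that (a) implies (b). Theorem 3 shows that (c) implies (b).

Finally, assume (b). Every tangent map $f^*\circ g^*$ is affine on arbitrarily large balls. Its gradient there is $f'_+$ or $f'_-$ times the gradient of a piece of $\tilde g$, and each such product is a limit of gradients of $G$ at points tending to $\beta_0$. By Lemma A1(ii), $V(f^*\circ g^*)\ge\bar\sigma^2(P_0)=R(P_0)$. The estimator $\hat\theta_{b_n}$ of Theorem 2(ii) is therefore uniformly efficient. ∎

**Proof of Theorem 4:** (i) When $d\le2$, equivariance makes $g$ conical with at most two pieces. Take a drifting sequence with tangent map $f^*\circ g^*$. Let $s$ be the largest absolute slope of $f^*$, and let $a$ maximize $a'\Sigma_0a$ over the gradients of $g^*$.

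By Assumption 3 and Lemma A1(iii), the limiting risk of $G(\tilde\beta)$ is at most $s^2a'\Sigma_0a$. Moving far into the piece with gradient $a$, and then along $\mathbf 1$, shows that $sa'z$ or $-sa'z$ is a limit of translates of $f^*\circ g^*$. Hence $V(f^*\circ g^*)\ge s^2a'\Sigma_0a$.

(ii) If $k\le2$, then $G$ depends on at most two coordinates near $\beta_0$, and the preceding argument applies.

If $k\ge3$, the maximum of three coordinates is a limit of translates of $\tilde G$. By Lemma A1(ii) and (iii), it suffices to treat $d=k=3$. Write $\max(r)=\bar r+\max_i(r_i-\bar r)$. The average $\bar Z$ is independent of $Z-\bar Z\mathbf 1$, and the latter is isotropic on $\mathbf 1^\perp$. Lemmas A1(iii) and A4 give
$$V(\max,\Sigma_0)=\operatorname{Var}(\bar Z)+\operatorname{Var}(Z_1-\bar Z)\,V(\psi^\triangle,I)>\sigma^2 .$$
Since $\bar\sigma^2(P_0)=\sigma^2$, Theorem 3 applies. ∎

**Proof of Theorem 5:** Write $\psi=\max$ and $V=V(\max,\Sigma)$.

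*Upper bound.* Let $\delta_0$ be minimax and let $\delta_1=\psi$. For $0<\lambda\le1$, put
$$q(x)=\min\{1,e^{\lambda(\operatorname{gap}(x)-b)}\},\qquad\delta=(1-q)\delta_0+q\delta_1 .$$
We have $|q(X)-q(r)|\le2\lambda q(r)|Z|e^{2|Z|}$. Summing Lemma A3(i) over unit cubes shows that $\mathbf E_r[|Z|e^{2|Z|}\{\delta_j(X)-\psi(r)\}^2]\le C$ for $j=0,1$. Convexity of the loss then gives
$$\rho(\delta,r)\le\{1-q(r)\}V+q(r)\{\rho(\delta_1,r)+C\lambda\}.$$

Since $v>\max_i\Sigma_{ii}$, we can fix $\lambda$ and $b_0$ so that $\rho(\delta_1,r)+C\lambda\le v$ whenever $\operatorname{gap}(r)\ge b_0$. Let $b\ge b_0$. The risk of $\delta$ is at most $v$ where the gap is at least $b$. It is at most $V$ where the gap is at least $b_0$, and at most $V+Ce^{-\lambda b}$ elsewhere.

*Lower bound.* Let $\delta$ satisfy the constraint and have maximal risk $V+\varepsilon$, with $\varepsilon\le1$. For $b\ge\Lambda\ge1$, define
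$$S(x)=b\log\sum_je^{x_j/b},\qquad u(x)=\sum_i\exp\big\{\Lambda(x_i-S(x))+\Lambda^2\Sigma_{ii}/2\big\}.$$
Since $0\preceq\nabla^2S\preceq I/b$, we have $\nabla^2\log u\succeq-I$. Also $d^{-\Lambda b}\le u\le C_\Lambda$. By Lemma A3(ii),
$$\mathbf E_r\big[|\delta-\psi|(X)\,u(X)\big]\le C_1\mathbf E_ru(X),\tag{6.13}$$
where $C_1$ does not depend on $r$, $b$ or $\Lambda$.

Let $p=\nabla S(r)$, which is a probability vector. Then $0\le S(r+Z)-S(r)-p'Z\le|Z|^2/b$. Put
$$y_i=r_i-\psi(r)+\Lambda\{\Sigma_{ii}-(\Sigma p)_i\}.$$
If $S$ is replaced by its linearization, the $i$th term of $u$ has expectation proportional to $e^{\Lambda y_i}$, with a factor that does not depend on $i$. Under the corresponding Gaussian tilt, $X_i-\psi(r)$ has mean $y_i$. Since $\psi(X)\ge X_i$, we obtain
$$\frac{\mathbf E_r[\{\psi(X)-\psi(r)\}u(X)]}{\mathbf E_ru(X)}\ge\frac{\sum_iy_ie^{\Lambda y_i}}{\sum_ie^{\Lambda y_i}}-o(1)\ge\max_iy_i-\frac{\log d}\Lambda-o(1).$$
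Here $o(1)$ is uniform in $r$ as $b\to\infty$ with $\Lambda$ fixed.

Suppose that $\operatorname{gap}(r)\le b$, and let $i$ index a largest coordinate. Then $1-p_i\ge1/(1+e)>1/4$, so
$$y_i\ge\frac\Lambda4\min_{j\ne i}(\Sigma_{ii}-\Sigma_{ij}).$$
Fix $\Lambda$ large. Together with (6.13), this gives $\mathbf E_r[\{\delta(X)-\psi(r)\}u(X)]\ge\mathbf E_ru(X)$ at all such $r$, for all large $b$.

Choose $\eta>0$ with $\eta C_\Lambda\le1$ and $(\sqrt v+\eta C_\Lambda)^2<V$. Where the gap is at most $b$, the estimator $\delta-\eta u$ has risk at most $V+\varepsilon-\eta d^{-\Lambda b}$. Elsewhere its risk is at most $(\sqrt v+\eta C_\Lambda)^2$. Its maximal risk cannot be less than $V$, so $\varepsilon\ge\eta d^{-\Lambda b}$. ∎
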